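\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem*{claim}{Claim}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Ac}{\mathcal A}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\per}{\operatorname{Per}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\renewcommand{\div}{\operatorname{div}}

\title{Sharp stopping rates for particles settling in a Bingham fluid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

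\begin{abstract}
We study rigid particles sinking through a Bingham fluid in anti-plane shear, as the yield number $Y$ increases to the critical value $Y_c$ at which the motion stops. Iglesias, Mercier and Scherzer bounded the viscous dissipation by a multiple of $(Y_c-Y)^2$, and showed that the rescaled velocities converge along subsequences. Under the same Lipschitz assumptions on the geometry, we prove that the dissipation lies between multiples of $(Y_c-Y)^3$ and $(Y_c-Y)^{5/2}$. Both bounds are optimal, and every exponent in between is attained by a single particle. For piecewise smooth boundaries only the two extreme exponents occur, and a geometric criterion decides between them. Finally, we construct two particles for which the rescaled velocities have no limit, so that subsequences cannot be avoided.
\end{abstract}

\section{Introduction}
A Bingham fluid deforms only where the stress exceeds a threshold, and it can therefore hold heavy particles at rest. This article is about how the motion of such particles dies out as the threshold is approached. We work in the setting of Iglesias, Mercier and Scherzer \cite{IMS}, where cylindrical particles with cross-section $\Omega_s$ fall steadily inside a vertical cylinder with cross-section $\Omega$, and the fluid fills the remaining region $\Omega_f$. The vertical velocity $\omega_Y$ depends on the ratio $Y$ of yield stress to buoyancy, and it vanishes exactly when $Y\ge Y_c$.

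For Lipschitz cross-sections, \cite[Theorem 4]{IMS} states that
\begin{equation}\label{eq:old}
\int_\Omega|\nabla\omega_Y|^2\le|\Omega_f|\,(Y_c-Y)^2,
\end{equation}
and that the profiles $\omega_Y/\int_\Omega|\nabla\omega_Y|$ converge in $L^1$, along subsequences, to minimizers of a total variation quotient as $Y\nearrow Y_c$. Our main result, Theorem \ref{thm:main}, replaces \eqref{eq:old} by
\[
c\,(Y_c-Y)^3\le\int_\Omega|\nabla\omega_Y|^2\le C\,(Y_c-Y)^{5/2}
\]
for $Y$ near $Y_c$, with no additional assumption on the geometry. We then show that this is the exact range of possible rates, and that the convergence statement of \cite{IMS} does not extend to the whole family of profiles.

\paragraph*{Related work.}\mbox{}\\
The link between the onset of viscoplastic flow and what is now called the Cheeger problem goes back to Mosolov and Miasnikov \cite{MM}. Critical yield numbers of particles are studied variationally by Putz and Frigaard \cite{PF} and, in the anti-plane case, by Frigaard, Iglesias, Mercier, P\"oschl and Scherzer \cite{FIMPS}. The latter paper identifies the set problems solved by the level sets of limiting profiles when all particles share one velocity, and Lemma \ref{lem:mult} below is a version of that description. The argument for \eqref{eq:old} comes from Duvaut and Lions \cite[Section VI.8.3]{DL}. We know of no published improvement of its exponent for general Lipschitz configurations.

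The two extreme exponents agree with formal boundary layer theory. For a small velocity $U$, this theory predicts free shear layers of width $U^{1/3}$, following Oldroyd \cite{Old}, and wall layers of width $U^{1/2}$; see Balmforth, Craster, Hewitt, Hormozi and Maleki \cite{BCHHM}. These widths guide our choice of test functions. For the upper bound we treat level curves as almost minimizers of length plus a multiple of signed area. This viewpoint is familiar from the work of Taimanov on magnetic geodesics \cite{Tai}, see also \cite{ABM}. Replacing almost minimizers by exact ones in order to prove stability is in the spirit of Cicalese and Leonardi \cite{CL}.

\paragraph*{Structure of the paper.}\mbox{}\\
Section \ref{sec:model} recalls the model.\\
Section \ref{sec:relax} introduces the relaxed energy and describes its level curves near a Lipschitz wall.\\
Section \ref{sec:limit} contains the proof of the two-sided estimate, and determines the rate for piecewise $C^{1,1}$ boundaries (Theorem \ref{thm:dich}).\\
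Section \ref{sec:ex} shows that finely serrated polygons have the exponent $5/2$ (Proposition \ref{prop:serr}), that all exponents in $[5/2,3]$ occur (Theorem \ref{thm:all}), and that the rescaled velocities may fail to converge (Theorem \ref{thm:osc}).

\section{The model}\label{sec:model}
A \emph{configuration} consists of bounded Lipschitz open sets $\Omega$ and $\Omega_s\neq\emptyset$ in $\R^2$ with $\overline{\Omega_s}\subset\Omega$. The connected components of $\Omega_s$ are the particles. We write
\[
\Omega_f=\Omega\setminus\overline{\Omega_s},\qquad K=\overline{\Omega_f},\qquad O=\R^2\setminus K.
\]
The Lipschitz assumption means that every point of $\partial K$ is the centre of a \emph{chart}: after a rotation and a translation, $K=\{y\ge\psi(x)\}$ in a rectangle around the origin, where $\psi(0)=0$ and $\psi$ is $L$-Lipschitz, $L\ge1$. The solid region $O$ has finitely many components.

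Functions are extended by zero outside $\Omega$, and both the total variation $\TV$ and the perimeter $\per$ are taken in $\R^2$. We set
\begin{gather*}
\BV_\star=\{u\in\BV(\R^2)\mid u=0\text{ outside }\Omega,\ u\text{ is constant on each particle}\},\\
H_\star=\BV_\star\cap H^1(\R^2),\qquad H_\diamond=\Big\{v\in H_\star\ \Big|\ \int v=0\Big\}.
\end{gather*}
As in \cite[Section 2.1]{IMS}, the velocity $\omega_Y$ is the unique minimizer in $H_\diamond$ of
\[
G_Y(v)=\frac12\int|\nabla v|^2+Y\,\TV(v)-\int_{\Omega_s}v,
\]
and the critical yield number is
\[
Y_c=\sup_{v\in H_\diamond\setminus\{0\}}\frac{\int_{\Omega_s}v}{\TV(v)}\in(0,\infty).
\]
The distance to the threshold, the viscous dissipation and the flux of solid are denoted by
\[
\eps=Y_c-Y,\qquad D_Y=\int|\nabla\omega_Y|^2,\qquad Q_Y=\int_{\Omega_s}\omega_Y.
\]
Throughout, $\eps$ is positive and small, so that $\omega_Y\ne0$. Differentiating $t\mapsto G_Y(t\omega_Y)$ at $t=1$ gives
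\begin{equation}\label{eq:energy}
D_Y+Y\,\TV(\omega_Y)=Q_Y,\qquad G_Y(\omega_Y)=-\tfrac12D_Y.
\end{equation}
In particular $Y\le Q_Y/\TV(\omega_Y)\le Y_c$.

The letters $c,C$ denote positive constants that may depend on the configuration and on other fixed objects, but not on the small parameters. We write $f\asymp g$ if $cg\le f\le Cg$.

\section{Relaxed problem and level curves}\label{sec:relax}
We use standard facts on functions of bounded variation from \cite{AFP}.

\subsection{Approximation by admissible velocities}
There are $X\in C_c^\infty(\R^2,\R^2)$ and $t_0>0$ such that, for $z\in O$, $|\xi|\le1$ and $0\le t\le t_0$,
\begin{equation}\label{eq:X}
z+t(X(z)+\xi)\text{ lies in the same component of $O$ as }z.
\end{equation}
Indeed, take a partition of unity $(\chi_j)$ near $\partial K$ subordinate to finitely many charts, with downward directions $e_j$, and let $X=M\sum_j\chi_je_j$ with $M$ large. Near $\partial K$ the displacement in \eqref{eq:X} is the sum of the vectors $t\chi_j(z)(Me_j+\xi)$, each of which preserves the subgraph in its chart.

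Fix a smooth probability density $\zeta$ supported in the unit disc. For a positive Lipschitz function $\rho$ on $\R^2$, define
\[
\Phi_\xi(z)=z+\rho(z)(X(z)+\xi),\qquad T_\rho u=\int (u\circ\Phi_\xi)\,\zeta(\xi)\dd\xi.
\]

\begin{lem}\label{lem:smooth}
Let $\|\rho\|_\infty+\|\nabla\rho\|_\infty$ be small enough and $u\in\BV_\star$. Then $T_\rho u\in H_\star$ and $T_\rho u=u$ on $O$. If $|u|\le1$, then
\[
\|\nabla T_\rho u\|_2^2\le C\int\rho^{-1}\dd|\nabla u|.
\]
For constant $\rho=h$, the function $T_hu$ is smooth, $\|T_hu-u\|_1\le Ch\TV(u)$ and $\TV(T_hu)\le(1+Ch)\TV(u)$. If $u\in H_\star$, then $T_hu\to u$ in $H^1$ as $h\to0$.
\end{lem}
\begin{proof}
The map $\Phi_\xi-\Id$ is $\frac12$-Lipschitz, so $\Phi_\xi$ is an orientation-preserving bi-Lipschitz homeomorphism. Moreover $\rho\circ\Phi_\xi\asymp\rho$, and $u\circ\Phi_\xi=u$ on $O$ by \eqref{eq:X}. The formula
\[
T_\rho u(z)=\int u(z')\,\rho(z)^{-2}\,\zeta\Big(\frac{z'-z}{\rho(z)}-X(z)\Big)\dd z'
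\]
shows that $T_\rho u$ is Lipschitz, and smooth if $\rho$ is constant. For $|u|\le1$ it gives $|\nabla T_\rho u|\le C/\rho$, whence
\[
\|\nabla T_\rho u\|_2^2\le C\int\rho^{-1}|\nabla T_\rho u|\le C\sup_{|\xi|\le1}\int\rho^{-1}\dd|\nabla(u\circ\Phi_\xi)|\le C\int\rho^{-1}\dd|\nabla u|.
\]
For $\rho=h$ we have $\|\Phi_\xi-\Id\|_{C^1}\le Ch$. The remaining assertions hold for each $u\circ\Phi_\xi$ by a change of variables, uniformly in $\xi$, and hence for the average.
\end{proof}

\subsection{Optimal sets}
\begin{lem}\label{lem:mult}
There is exactly one pair $\lambda,\kappa>0$ such that
\[
J(u):=\TV(u)+\lambda\int u-\kappa\int_{\Omega_s}u
\]
is nonnegative on $\BV_\star$ and satisfies $J(1_{E_+})=J(-1_{E_-})=0$ for some sets $E_\pm$ of positive measure with $1_{E_\pm}\in\BV_\star$. For this pair, $\kappa=1/Y_c$.
\end{lem}
\begin{proof}
Let $\kappa=1/Y_c$. The sublinear functional $\TV(v)-\kappa\int_{\Omega_s}v$ on $H_\star$ is nonnegative on the kernel of $v\mapsto\int v$. The Hahn--Banach theorem gives $\lambda\in\R$ with $J\ge0$ on $H_\star$, and Lemma \ref{lem:smooth} extends the inequality to $\BV_\star$. By compactness, a maximizing sequence for $Y_c$ yields $u\in\BV_\star$ with $\int u=0$, $\int_{\Omega_s}u=1$ and $J(u)=0$. This function takes both signs. The coarea and layer cake formulas give, for every $u\in\BV_\star$,
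\begin{equation}\label{eq:coarea}
J(u)=\int_0^\infty J(1_{\{u>t\}})+J(-1_{\{u<-t\}})\dd t.
\end{equation}
This provides $E_\pm$, and $J(-1_{E_-})=0$ forces $\lambda>0$.

Now take any pair as in the statement. Then $E_+\ne E_-$, since $J(1_E)+J(-1_E)=2\per(E)$. So
\begin{equation}\label{eq:u0}
u_0=\frac{1_{E_+}}{|E_+|}-\frac{1_{E_-}}{|E_-|}
\end{equation}
is nonzero, has zero integral, and satisfies $J(u_0)=0$ by sublinearity. Thus $\kappa\int_{\Omega_s}u_0=\TV(u_0)>0$. Evaluating the functional of a second pair $(\lambda',\kappa')$ at $u_0$ gives $\kappa'\le\kappa$, so $\kappa'=\kappa$ by symmetry. Evaluating it at $1_{E_+}$ and $-1_{E_-}$ then gives $\lambda'=\lambda$.
\end{proof}

We call any such $E_+$ a \emph{positive optimal set} and any such $E_-$ a \emph{negative optimal set}. We put
\[
R=1/\lambda,\qquad J_U(v)=J(v)+U\|\nabla v\|_2^2\quad(U>0).
\]
On $H_\diamond$ we have $G_Y(v)=\frac12\|\nabla v\|_2^2+YJ(v)-\kappa\eps\int_{\Omega_s}v$, and \eqref{eq:energy} becomes
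\begin{equation}\label{eq:balance}
D_Y+YJ(\omega_Y)=\kappa\eps Q_Y.
\end{equation}
If $U_Y>0$ denotes the largest value of $\omega_Y$ on a particle, it follows that
\begin{equation}\label{eq:upper}
Q_Y\le CU_Y,\qquad D_Y\le C\eps U_Y,\qquad J_{U_Y}(\omega_Y/U_Y)\le C\eps.
\end{equation}
Bounds in the other direction come from test functions.

\begin{lem}\label{lem:test}
Given optimal sets $E_\pm$, there is $c_0>0$ with the following property. If $v_\pm\in H_\star$ satisfy $\|v_\pm\mp1_{E_\pm}\|_1\le c_0$ and $J_U(v_\pm)\le c_0\eps$, then $D_Y\ge c\eps U$ and $Q_Y\ge cU$.
\end{lem}
\begin{proof}
The function $v=v_+/|\int v_+|+v_-/|\int v_-|$ belongs to $H_\diamond$ and is close in $L^1$ to \eqref{eq:u0}, so $\int_{\Omega_s}v\ge c$. Hence $G_Y(Uv)\le(Cc_0-c)\eps U$. For small $c_0$ we conclude by \eqref{eq:energy} and \eqref{eq:balance}.
\end{proof}

\subsection{Minimizing curves}
A \emph{path} is a Lipschitz curve in $K$. Its \emph{action} is
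\[
\Ac(\gamma)=\len(\gamma)+\frac\lambda2\int_\gamma(x\dd y-y\dd x).
\]
Rotating or translating the coordinates changes $\Ac$ only by terms that depend on the endpoints. The same holds if the last term is replaced by $-\lambda\int_\gamma y\dd x$. The winding number $w_\gamma$ of a closed path satisfies $\TV(w_\gamma)\le\len(\gamma)$ and $\int w_\gamma=\frac12\int_\gamma(x\dd y-y\dd x)$, and it is constant on each component of $O$.

\begin{definition}
Two paths with the same endpoints are \emph{equivalent} if the loop they form has winding number zero on $O$. A path $\gamma$ is \emph{$\delta$-minimizing} if $\Ac(\gamma)\le\Ac(\tilde\gamma)+\delta$ for every equivalent path $\tilde\gamma$, and \emph{minimizing} if this holds with $\delta=0$. A closed curve, parametrized periodically, is $\delta$-minimizing if all its subpaths shorter than a period are.

A path is \emph{locally minimizing} if, for some $\eta>0$, its action cannot be lowered by exchanging a subpath of length at most $\eta$ for another path of length at most $\eta$ with the same endpoints.
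\end{definition}

The $\delta$-minimizing property passes to subpaths. It is preserved when a subpath is exchanged for an equivalent one of no greater action. Short loops have winding number zero on $O$, so minimizing paths are locally minimizing.

Let $u=\pm1_E\in\BV_\star$. By the decomposition of planar sets of finite perimeter \cite[Corollary 1]{ACMM}, the essential boundary of $E$ is, up to a set of zero length, the union of at most countably many rectifiable Jordan curves $\gamma_j$. They can be oriented so that
\[
u=\sum_jw_{\gamma_j},\qquad\TV(u)=\sum_j\len(\gamma_j).
\]
These \emph{boundary curves} lie in $K$.

\begin{lem}\label{lem:curves}
The boundary curves of $u=\pm1_E\in\BV_\star$ are $J(u)$-minimizing.
\end{lem}
\begin{proof}
Let $\tilde\gamma_j$ be obtained from $\gamma_j$ by exchanging a subpath for an equivalent one. Then $\tilde u=u-w_{\gamma_j}+w_{\tilde\gamma_j}$ agrees with $u$ on $O$, and so $0\le J(\tilde u)\le J(u)-\Ac(\gamma_j)+\Ac(\tilde\gamma_j)$.
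\end{proof}

For a unit speed path let $\tau=\gamma'$ and $\nu=(\tau_2,-\tau_1)$. The first variation of $\Ac$ is the distribution
\[
\mu=\lambda\nu-\tau',
\]
which we call the \emph{reaction} of $\gamma$.

\begin{lem}\label{lem:reg}
Let $\gamma$ be a locally minimizing unit speed path on an open interval. Then $\mu$ is a measure supported in $\gamma^{-1}(\partial K)$, and outside its support $\gamma$ runs clockwise along circles of radius $R$. In every chart $|\mu_1|\le L\mu_2$. If $\gamma(s_0)\in\partial K$ lies in the chart, then the one-sided tangents $\tau^\pm$ at $s_0$ satisfy
\[
|\tau_2^\pm|\le\frac{L}{\sqrt{1+L^2}},\qquad\tau_1^-\tau_1^+>0.
\]
In particular, near $s_0$ the path is the graph of a $2L$-Lipschitz function.
\end{lem}
\begin{proof}
Away from $\partial K$ all small variations are admissible, so $\mu=0$ there. The equation $\tau'=\lambda\nu$ describes clockwise circles of radius $R$. In a chart, the variations $\gamma+t\theta\,(\pm1,L)$ with $t\ge0$ and $\theta\ge0$ stay in $K$. Thus $L\mu_2\pm\mu_1\ge0$. It follows that $\mu$ is a measure and that $\tau$ has locally bounded variation.

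Let $\ell=L/\sqrt{1+L^2}$. Since $\gamma$ stays above the graph of $\psi$, we have $\tau_2^+\ge-\ell$ and $\tau_2^-\le\ell$. Also $\tau_2^--\tau_2^+=\mu_2(\{s_0\})\ge0$, so $|\tau_2^\pm|\le\ell$. Suppose that $\tau_1^\pm$ have opposite signs. Then there are $s'<s_0<s''$, arbitrarily close to $s_0$, at which $\gamma$ has the same abscissa. The vertical segment between these points lies in $K$ and has length at most $(\ell+o(1))(s''-s')$. Using it changes the area term by $O((s''-s')^2)$ and therefore lowers the action, a contradiction.
\end{proof}

Write $\sigma(p)=p/\sqrt{1+p^2}$. Up to endpoint terms, the action of a graph $y=g(x)$ is $\int(\sqrt{1+g'^2}+\beta g)\dd x$, where $\beta=-\lambda$ if the graph is traversed from left to right and $\beta=\lambda$ otherwise. For a locally minimizing Lipschitz graph in a chart,
\begin{equation}\label{eq:mg}
m_g:=\beta-(\sigma(g'))'
\end{equation}
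is the image of $\mu_2$ under the abscissa. It is thus a nonnegative measure supported in $\{g=\psi\}$, and its support corresponds to that of $\mu$.

\begin{lem}\label{lem:short}
In every chart there are an open disc $W$ around the centre and a constant $L'$ with the following property. Let $P,P'\in K\cap W$ be distinct points whose chord has slope at most $4L$ in absolute value. Then all paths from $P$ to $P'$ in $K\cap W$ are equivalent. Moreover, there is an equivalent locally minimizing path that is an $L'$-Lipschitz graph and has no greater action than any of them.
\end{lem}
\begin{proof}
Let $B=[-b,b]\times[-2Lb,2Lb]$ be contained in the chart, with $2Lb\lambda\le1/2$. The set $K\cap B$ is contractible, which gives the equivalence. For paths in it, $\len(\gamma)-\lambda\int_\gamma y\dd x$ lies between $\frac12\len(\gamma)$ and $\frac32\len(\gamma)$. Hence the action has a minimizer among the paths from $P$ to $P'$ in $K\cap B$. Comparison with the graph of the maximum of $\psi$ and the chord shows that its length is at most $C|P-P'|$. For small $W$ it avoids $\partial B$, and so it is locally minimizing.

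If it does not meet $\partial K$ between its endpoints, it is a short circular arc, with tangents close to the direction of the chord. Otherwise each of its maximal arcs off $\partial K$ ends at a point where Lemma \ref{lem:reg} applies. Then
\[
|\tau_2|\le L/\sqrt{1+L^2}+C|P-P'|
\]
along the whole path, and $\tau_1$ never changes sign. In both cases the path is a graph with bounded slope.
\end{proof}

\section{The critical yield limit}\label{sec:limit}
\subsection{The rate for Lipschitz boundaries}
\begin{thm}\label{thm:main}
For every configuration there are $c,C>0$ such that, for all $Y<Y_c$ close enough to $Y_c$,
\[
c(Y_c-Y)^3\le\int_\Omega|\nabla\omega_Y|^2\le C(Y_c-Y)^{5/2},\qquad
c(Y_c-Y)^2\le\int_{\Omega_s}\omega_Y\le C(Y_c-Y)^{3/2}.
\]
\end{thm}

The proof has two steps.
\begin{enumerate}
\item We show that if $J(v)$ is small, then many level curves of $v$ pass through a common tube of width $\sqrt{J(v)}$. This forces $\|\nabla v\|_2$ to be large.
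\item We combine the resulting inequality with the energy balance, and obtain the lower bounds by smoothing optimal sets.
\end{enumerate}
The tube is provided by the next lemma.

\begin{lem}\label{lem:tube}
Given $\ell_1,\ell_2>0$, there are $\delta_0\in(0,1)$, $c,C>0$ and a finite union $\Gamma$ of rectifiable curves with the following property. For $0<\delta\le\delta_0$, every counterclockwise $\delta$-minimizing Jordan curve with length in $[\ell_1,\ell_2]$ contains an arc of length $c$ within distance $C\sqrt\delta$ of $\Gamma$.
\end{lem}

It follows by compactness from a stability property of a single curve. Minimizing curves need not be isolated, so stability is asserted only along a suitable arc. The sign of the winding number is what guarantees that such an arc exists.

\begin{lem}\label{lem:stable}
Let $\gamma$ be a minimizing closed unit speed curve with $w_\gamma\ge0$. There are nondegenerate compact intervals $I\subset I_0$, shorter than the period, and $\eta_0,C>0$ with the following property. For every $\delta\ge0$, every $\delta$-minimizing unit speed path $\tilde\gamma:I_0\to K$ with $|\tilde\gamma-\gamma|<\eta_0$ on $I_0$ satisfies
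\[
\dist(\tilde\gamma(s),\gamma(\R))\le C\sqrt\delta\qquad\text{for all }s\in I.
\]
\end{lem}

We first deduce the theorem, and then prove the two lemmas.

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{Step 1. An interpolation inequality.}
We prove that
\begin{equation}\label{eq:interp}
J(v)\,\|\nabla v\|_2^4\ge c\qquad\text{for all $v\in H_\star$ that equal $1$ on some particle.}
\end{equation}
By Lemma \ref{lem:smooth} we may assume that $v$ is smooth. Apply Lemma \ref{lem:tube} with $\ell_1$ the smallest diameter of a particle and $\ell_2=1+\kappa|\Omega_s|$. If $2J(v)\ge\delta_0$, then \eqref{eq:interp} follows from the Poincar\'e inequality. Otherwise, take any $\delta$ with $2J(v)<\delta\le\delta_0$.

By \eqref{eq:coarea} and Sard's theorem, the regular values $t\in(0,1)$ with $J(1_{\{v>t\}})\le\delta$ form a set of measure at least $1/2$. For such $t$, the set $\{v>t\}$ contains a particle and has perimeter at most $\ell_2$. One of its boundary curves therefore surrounds that particle counterclockwise and has length in $[\ell_1,\ell_2]$. This curve is $\delta$-minimizing by Lemma \ref{lem:curves}. So $\{v=t\}$ has length at least $c$ inside the $C\sqrt\delta$-neighbourhood $\Gamma_\delta$ of $\Gamma$. Since $|\Gamma_\delta|\le C\sqrt\delta$, the coarea formula gives
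\[
\frac c2\le\int_{\Gamma_\delta}|\nabla v|\le C\delta^{1/4}\|\nabla v\|_2.
\]
Letting $\delta\searrow2J(v)$ proves \eqref{eq:interp}.

\textbf{Step 2. The rates.}
By \eqref{eq:upper}, the function $v=\omega_Y/U_Y$ satisfies $J(v)\le C\eps$ and $\|\nabla v\|_2^2\le C\eps/U_Y$. Hence \eqref{eq:interp} gives $U_Y^2\le C\eps^3$, and \eqref{eq:upper} yields both upper bounds.

For the lower bounds, let $v_\pm=\pm T_h1_{E_\pm}$ with $E_\pm$ optimal. Lemma \ref{lem:smooth} gives $J(v_\pm)\le Ch$ and $\|\nabla v_\pm\|_2^2\le C/h$, so $J_{h^2}(v_\pm)\le Ch$. We apply Lemma \ref{lem:test} with $U=h^2$ and $h$ a small multiple of $\eps$.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:tube}}
\begin{proof}
Consider the space of $1$-Lipschitz maps $\R\to K$ equipped with a period in $[\ell_1,\ell_2]$. It is compact for locally uniform convergence together with convergence of the periods. Let $\mathcal M_\delta$ be the closure in this space of the unit speed, counterclockwise, $\delta$-minimizing Jordan curves, and let $\mathcal M=\bigcap_{\delta>0}\mathcal M_\delta$.

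We check that Lemma \ref{lem:stable} applies to each $\gamma\in\mathcal M$. Take Jordan curves $\gamma_n\to\gamma$ as above, with $\delta_n\to0$. Winding numbers converge off the limit curve, so $w_\gamma\ge0$. Let $I'$ be a compact interval shorter than the period, and let $\hat\gamma$ be equivalent to $\gamma|_{I'}$. As $K$ is Lipschitz, the endpoints of $\hat\gamma$ can be joined to those of $\gamma_n|_{I'}$ by paths whose lengths tend to zero. For large $n$ the extended path is equivalent to $\gamma_n|_{I'}$, because it suffices to test the winding number at one point of each component of $O$. The area terms of $\gamma_n|_{I'}$ converge, and therefore
\[
|I'|+\frac\lambda2\int_{\gamma|_{I'}}(x\dd y-y\dd x)\le\Ac(\hat\gamma).
\]
The choice $\hat\gamma=\gamma|_{I'}$ shows that $\gamma$ has unit speed, and the general case then shows that it is minimizing.

Lemma \ref{lem:stable} thus assigns an open neighbourhood to each $\gamma\in\mathcal M$. Finitely many of these cover $\mathcal M$. By compactness they also cover $\mathcal M_{\delta_0}$ for some $\delta_0\in(0,1)$. We take for $\Gamma$ the union of the corresponding curves.
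\end{proof}

\subsubsection{Proof of Lemma \ref{lem:stable}}
\begin{proof}
Let $\mu$ be the reaction of $\gamma$. We use the following fact, whose proof is given afterwards.

\begin{claim}
Let $s_0\in\supp\mu$ and $\eta>0$. Every path on $[s_0-\eta,s_0+\eta]$ that is uniformly close enough to $\gamma$ has a subpath that can be exchanged for an equivalent one of no greater action and of length at most $\eta$, which passes through $\gamma(s_0')$ for some $s_0'\in\supp\mu$ with $|s_0'-s_0|<\eta$.
\end{claim}

We will choose $s_1<s_2$ in $\supp\mu$, less than a period apart. Let $I$ be the middle third of $[s_1,s_2]$ and $I_0=[s_1-\eta,s_2+\eta]$. We take $\eta$ small, and then $\eta_0\le\eta$ small. Applying the claim to $\tilde\gamma$ at $s_1$ and at $s_2$, we obtain a $\delta$-minimizing path $\hat\gamma$ from $\gamma(s_1')$ to $\gamma(s_2')$. It contains $\tilde\gamma(I)$, has length at most $|I_0|+2\eta$, and stays within distance $2\eta$ of $\gamma([s_1,s_2])$.

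\textbf{Case 1. The support of $\mu$ has an accumulation point.}
Take a chart centred at the corresponding point of $\partial K$, with the disc $W$ of Lemma \ref{lem:short}. By Lemma \ref{lem:reg} we can choose $s_1,s_2$ so that, on a neighbourhood of $[s_1,s_2]$, the curve $\gamma$ is a $2L$-Lipschitz graph $y=g(x)$ contained in $W$.

Let $P\in\tilde\gamma(I)$. For small $\eta$ and $\eta_0$, the path $\hat\gamma$ lies in $W$, the abscissa of $P$ lies between those of its endpoints, and the chords from $P$ to the endpoints have slopes at most $4L$ in absolute value. Apply Lemma \ref{lem:short} to the parts of $\hat\gamma$ before and after $P$. This gives an $L'$-Lipschitz graph $y=f(x)\ge\psi(x)$ through $P$, with the same endpoints as $\hat\gamma$, whose action is at most
\[
\Ac(\hat\gamma)\le\Ac(\gamma|_{[s_1',s_2']})+\delta.
\]
Since $\sqrt{1+p^2}$ is uniformly convex on bounded intervals, an integration by parts gives
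\[
\delta\ge\int(f-g)\dd m_g+c\int|f'-g'|^2\dd x.
\]
The first integral is nonnegative, because $g=\psi\le f$ on the support of $m_g$. As $f=g$ at the endpoints, we get $|f-g|\le C\sqrt\delta$. This is the required estimate for $P$.

\textbf{Case 2. The support of $\mu$ is finite in each period.}
Then $\gamma$ consists of finitely many clockwise arcs of radius $R$, joined at the points of $\supp\mu$. If $\mu=0$, we regard it as one closed arc. We show that one of these arcs is shorter than $\pi R$.

Suppose not. Rotate the plane so that no arc has a vertical tangent at an endpoint, and let $P$ be a highest point of $\gamma$. An arc of length at least $\pi R$ reaches the height of its centre. So if it passes through $P$, then $P$ is not below its centre, and its clockwise tangent at $P$ has $\tau_1\ge0$. In fact $\tau_1>0$: at an endpoint this follows from the choice of coordinates, and at an interior point the tangent is horizontal. Thus each of the finitely many passages of $\gamma$ through $P$ crosses the vertical line from left to right. The winding number just below $P$ is then negative, contrary to the hypothesis.

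Let $[s_1,s_2]$ parametrize an arc shorter than $\pi R$. This arc is not closed, so $s_2-s_1$ is less than the period. For small $\eta$ we have $s_i'=s_i$. Also $\hat\gamma$ is equivalent to the arc, since both lie in a thin simply connected neighbourhood of the arc that contains no component of $O$.

Choose coordinates in which the arc is a compact part of the graph of $g(x)=\sqrt{R^2-x^2}$, $|x|<R$, traversed from left to right. Then $\hat\gamma$ lies in a fixed strip $|x|\le R'<R$. Consider the unit vector field $e(x,y)=(\sqrt{1-\lambda^2x^2},-\lambda x)$, which is the tangent along the arc. The form
\[
e_1\dd x+e_2\dd y-\lambda y\dd x=\sqrt{1-\lambda^2x^2}\dd x-\lambda\dd(xy)
\]
is exact in the strip. Parametrizing $\hat\gamma$ by arc length, we obtain
\[
\delta\ge\Ac(\hat\gamma)-\Ac(\gamma|_{[s_1,s_2]})=\int(1-e\cdot\hat\gamma')\dd s=\frac12\int|\hat\gamma'-e|^2\dd s.
\]
Along $\hat\gamma$, the function $y-g(x)$ starts at zero and has derivative $(-g',1)\cdot(\hat\gamma'-e)$. By the Cauchy--Schwarz inequality it is bounded in absolute value by $C\sqrt\delta$. The points of $\tilde\gamma(I)$ project vertically onto the arc, so the lemma follows.
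\end{proof}

\begin{proof}[Proof of claim]
In a chart centred at $\gamma(s_0)$, the curve is near $s_0$ a $2L$-Lipschitz graph $y=g(x)$, and $0\in\supp m_g$. Fix $b>0$ so small that $2b\sqrt{1+L'^2}\le\eta$, and that the graph over $[-2b,2b]$ lies in $W$ and corresponds to parameters in $(s_0-\eta,s_0+\eta)$. A path close to $\gamma$ has a subpath in $W$ that joins the lines $x=\pm b$ in the same direction as $\gamma$, with endpoints close to $(\pm b,g(\pm b))$. Exchange this subpath for the locally minimizing graph $y=f(x)$ of Lemma \ref{lem:short}, and set
\[
\phi=f-g,\qquad\Delta=\sigma(f')-\sigma(g').
\]
The values $\phi(\pm b)$ are as small as we wish, and $\phi\ge0$ on $\supp m_g$. We must show that $\phi$ vanishes somewhere on $\supp m_g\cap(-b,b)$. Suppose that it is positive on this set.

Where $\phi>0$ we have $f>\psi$, so $m_f=0$ and $\Delta'=m_g\ge0$ by \eqref{eq:mg}. Moreover $\Delta$ has the sign of $\phi'$, and $|\Delta|\le|\phi'|$. On each component of $\{\phi>0\}\cap(-b,b)$, the function $\phi$ is therefore first nonincreasing and then nondecreasing. Consequently no component has both endpoints in $(-b,b)$. If the right endpoint of a component is in $(-b,b)$, then $\Delta\le0$ on that component, and if the left endpoint is, then $\Delta\ge0$ on it.

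It follows that $\Delta^*=\Delta1_{\{\phi>0\}}$ is nondecreasing on $(-b,b)$, with $(\Delta^*)'\ge m_g$. Hence
\[
0<\frac b2\,m_g\big([-\tfrac b2,\tfrac b2]\big)\le\int_{b/2}^b\big(\Delta^*(x)-\Delta^*(-x)\big)\dd x\le\int_{-b}^b|(\phi^+)'|\dd x\le\phi^+(-b)+\phi^+(b).
\]
This is impossible when the path is close enough to $\gamma$.
\end{proof}

\subsection{Piecewise smooth boundaries}
From now on, we regard the reaction of a Jordan curve as a measure on the curve itself.

\begin{definition}
An optimal set is \emph{pinned} at a finite set $V\subset\partial K$ if the reactions of its boundary curves vanish outside $V$.
\end{definition}

Each boundary curve of a pinned set is a finite union of clockwise arcs of radius $R$. It is either a full circle or passes through two distinct points of $V$. Its length is thus bounded below, and there are only finitely many such curves.

\begin{thm}\label{thm:dich}
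Assume that $\partial K$ is locally $C^{1,1}$ outside a finite set $V$. If there are both a positive and a negative optimal set pinned at $V$, then
\[
D_Y\asymp(Y_c-Y)^{5/2},\qquad Q_Y\asymp(Y_c-Y)^{3/2}.
\]
Otherwise, and in particular if $V=\emptyset$,
\[
D_Y\asymp(Y_c-Y)^3,\qquad Q_Y\asymp(Y_c-Y)^2.
\]
\end{thm}

The first case requires shear layers that become thin at prescribed points. We construct them in a form that also serves in Section \ref{sec:ex}.

\begin{lem}\label{lem:layer}
In any configuration, let $u=\pm1_E\in\BV_\star$ be nonzero, with $J(u)=0$ and finitely many boundary curves. Let $|\mu|$ be the sum of the variations of their reactions. For a nonempty finite set $V\subset\R^2$, put $d=\min(1,\dist(\cdot,V))$. Then for $0<h\le h_0$ there is $v\in H_\star$ with $\|v-u\|_1\le Ch$ and
\[
J_{h^3}(v)\le Ch^2\int d^{-2/3}\dd|\nabla u|+Ch\int d^{2/3}\dd|\mu|.
\]
The constants $h_0$ and $C$ do not depend on $V$.
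\end{lem}
\begin{proof}
Let $\rho=h(d+h^2)^{2/3}$ and $v=T_\rho u$. Then
\[
|\nabla\rho|\le h(d+h^2)^{-1/3}\le h^{1/3},\qquad\rho\le h^{1/3}(d+h^2).
\]
Lemma \ref{lem:smooth} gives the required bound for $h^3\|\nabla v\|_2^2$. Since $v=u$ outside a $Ch$-neighbourhood of the boundary curves, $\|v-u\|_1\le Ch$.

For small $h$, the maps $\Phi_\xi$ change $d+h^2$ by a factor of at most $2$. So for a unit speed boundary curve $\gamma$, the displacement $k=\Phi_\xi^{-1}\circ\gamma-\gamma$ satisfies
\[
|k|\le C(hd^{2/3}+h^{7/3}),\qquad|k|+|k'|\le Chd^{-1/3}.
\]
We have $|\tau+k'|\le1+\tau\cdot k'+\frac12|k'|^2$, and the area term is quadratic. If $\mu_\gamma$ is the reaction of $\gamma$, this gives
\[
\Ac(\gamma+k)\le\Ac(\gamma)+\int k\cdot\dd\mu_\gamma+C\int(|k|^2+|k'|^2)\dd s.
\]
The function $u\circ\Phi_\xi$ is the sum of the winding numbers of the curves $\gamma+k$, and it equals $u$ on $O$. Summing over the curves and using $J(u)=0$, we get
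\[
J(u\circ\Phi_\xi)\le Ch\int d^{2/3}\dd|\mu|+Ch^{7/3}+Ch^2\int d^{-2/3}\dd|\nabla u|.
\]
The last term absorbs the middle one because $d\le1$. By convexity the same bound holds for $J(v)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dich}]
A positive optimal set has a counterclockwise boundary curve, so it cannot be pinned at $V=\emptyset$. If $E_\pm$ are both pinned, Lemma \ref{lem:layer} gives $v_\pm$ with $J_{h^3}(v_\pm)\le Ch^2$. Lemma \ref{lem:test}, with $U=h^3$ and $h$ a small multiple of $\sqrt\eps$, then gives lower bounds that match the upper bounds of Theorem \ref{thm:main}.

Now suppose that for one of the two signs no optimal set is pinned. By \eqref{eq:balance} and Theorem \ref{thm:main}, it suffices to prove $Q_Y\le C\eps^2$. Assume that $Q_Y/\eps^2\to\infty$ along a sequence $\eps\to0$, and let $v=\omega_Y/Q_Y$. By \eqref{eq:balance},
\begin{equation}\label{eq:seq}
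J(v)\le C_1\eps,\qquad\eps\|\nabla v\|_2^2\to0.
\end{equation}
Along a subsequence, $v$ converges in $L^1$ to some $u$ with $\int u=0$ and $\int_{\Omega_s}u=1$. Lower semicontinuity gives $J(u)=0$, and hence $\TV(v)\to\TV(u)$.

In a $C^{1,1}$ chart take $Z=(0,\theta)$, where $0\le\theta\le1$ is smooth with compact support. For $w\in\BV_\star$ with $\nabla w=n|\nabla w|$, set
\[
\Lambda(w)=\int(\div Z-n\cdot\nabla Z\,n)\dd|\nabla w|+\lambda\int w\div Z.
\]
For an optimal set, $\Lambda(\pm1_E)$ is the sum of $\int\theta\dd\mu_2$ over its boundary curves, and this is nonnegative by Lemma \ref{lem:reg}. Cover $\partial K\setminus V$ by countably many sets $\{\theta>0\}$. If $E$ is not pinned, the sum is positive for one of them, because $|\mu_1|\le L\mu_2$. Now $u$ takes both signs, almost all its nontrivial level sets are optimal, and $\Lambda$ satisfies the analogue of \eqref{eq:coarea}. We can therefore fix $Z$ with $\Lambda(u)>0$. Reshetnyak's continuity theorem \cite[Theorem 2.39]{AFP} implies that $\Lambda$ is continuous under $L^1$ convergence with convergence of the total variation. So $\Lambda(v)\ge c$ far enough along the sequence.

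Let $F(w)=\TV(w)+\lambda\int w$ and $v_t=v\circ(\Id+tZ)$ for small $t>0$. A change of variables gives
\[
F(v_t)\le F(v)-t\Lambda(v)+Ct^2.
\]
On $O$, the function $w=v_t-v$ is supported in a strip of height $t$ below the graph of $\psi$, and $\nabla w=\nabla v_t$ there. Hence
\[
\int_O|w|\le t\int_O|\nabla w|\le Ct^{3/2}\|\nabla v\|_2,\qquad
\int_{\partial K}|w|\le\int_O|\nabla w|+C\int_O|w|.
\]
The last inequality is the divergence theorem for $|w|$ times the Lipschitz unit field $(-\psi',1)/\sqrt{1+\psi'^2}$. The function $\tilde v=v_t-w1_O$ belongs to $\BV_\star$, equals $v$ on $O$, and has total variation $\TV(v_t)-\int_O|\nabla w|+\int_{\partial K}|w|$. Therefore
\[
0\le J(\tilde v)\le J(v)-ct+Ct^2+Ct^{3/2}\|\nabla v\|_2.
\]
Take $t=2C_1\eps/c$ and divide by $\eps$. In the limit, \eqref{eq:seq} gives $0\le-C_1$, a contradiction.
\end{proof}

\section{Examples}\label{sec:ex}
\subsection{Serrated polygons}
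Let $K$ contain a disc of radius $r_0$. We call $K$ \emph{serrated} if $\partial K$ is the union of the legs of finitely many isosceles triangles contained in $K$, and the base $l$ and base angle $\alpha$ of each triangle satisfy $2l<r_0\sin\alpha$. Every polygonal configuration can be serrated by subdividing its edges and cutting arbitrarily small triangular notches, with a fixed small base angle, into the solid.

\begin{prop}\label{prop:serr}
If $K$ is serrated, then the boundary curves of optimal sets meet $\partial K$ only at base vertices of the triangles. Consequently $D_Y\asymp(Y_c-Y)^{5/2}$ and $Q_Y\asymp(Y_c-Y)^{3/2}$.
\end{prop}
\begin{proof}
Testing $J\ge0$ with minus the characteristic function of the disc gives $\lambda\le2/r_0$, so $\lambda l<\sin\alpha$. A minimizing curve has no corner at a point where $K$ is locally convex, since a short chord would lower its action. Thus it avoids the apex of each triangle, and away from the base it can meet a leg only tangentially.

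Place a triangle with its base horizontal and its apex on top. Consider a maximal connected piece of the curve that lies in the triangle, strictly above the base. A highest point of this piece cannot be on a leg, where the tangent would not be horizontal. It is therefore an interior point with horizontal tangent. As long as the circular arc through this point remains in the triangle, it satisfies $|\tau_2|\le\lambda l<\sin\alpha$, so it cannot meet a leg tangentially. Hence the arc reaches the base in both directions and makes up the whole piece. This proves the first assertion. All optimal sets are then pinned at the vertices, and Theorem \ref{thm:dich} applies.
\end{proof}

\subsection{Scalloped particles}
Let $\Omega$ be obtained from $(0,1)^2$ by attaching small triangles along its sides, so that $\overline\Omega$ is serrated and $|\Omega|<\pi$. Let $E_0$ be a Cheeger set of $\Omega$, that is, a minimizer of $\per(E)/|E|$ among subsets of $\Omega$, and let $\lambda$ be the minimum. The isoperimetric inequality gives $\lambda\ge2\sqrt{\pi/|\Omega|}>2$.

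By the coarea formula,
\begin{equation}\label{eq:cheeger}
\TV(u)+\lambda\int u\ge0\qquad\text{whenever $u=0$ outside $\Omega$},
\end{equation}
with equality for $u=-1_{E_0}$. Lemmas \ref{lem:curves} and \ref{lem:reg} and the first assertion of Proposition \ref{prop:serr} use only that $J\ge0$ and $\lambda>0$. They therefore apply to \eqref{eq:cheeger}, with no particles. So $E_0$ is pinned at the vertices of $\Omega$ and misses a neighbourhood of each apex. We fix discs $B_1\subset\Omega\cap\{x<0\}$ and $B_2\subset\Omega\cap\{x>1\}$ that are disjoint from $E_0$.

Let $0<a\le1/(8\lambda)$ be small. For a closed set $A\subset[0,a]$ containing $0$ and $a$, put $p_A(x)=\max(A\cap[0,x])$. Given $q\in[\frac14,\frac34]$, let $g$ be the even Lipschitz function on $[-a,a]$ with $g(\pm a)=0$ and
\begin{equation}\label{eq:scallop}
\sigma(g'(x))=-q+\lambda(x-p_A(x))\in[-\tfrac34,-\tfrac18]\qquad(0<x<a).
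\end{equation}
Then
\[
S(A,q)=\{(x,y)\mid|x|<a,\ |y|<g(x)\}
\]
is a Lipschitz domain. It resembles a rhombus, with a concave arc of radius $1/\lambda$ over each gap of $A$. The measure $m=\lambda-(\sigma(g'))'$ on $(-a,a)$ is even and nonnegative, and it equals $\lambda\dd p_A$ on $(0,a)$.

We take either $\Omega_s=S_1$ or $\Omega_s=S_1\cup S_2$, where $S_i$ is a translate of $S(A_i,q_i)$ compactly contained in $B_i$. In the second case we require
\begin{equation}\label{eq:tie}
\per(S_1)/|S_1|=\per(S_2)/|S_2|.
\end{equation}
This can be arranged for any $A_1,A_2$. Indeed, $a\per(S(A,q))/|S(A,q)|$ is continuous in $q$, and it tends to $2/q$ as $a\to0$, uniformly in $A$ and $q$. We fix $a$ small, take $q_1=1/2$, and find $q_2$ by the intermediate value theorem.

For $0<r\le a/2$, set $x_0=0$ and $x_{j+1}=\min(A\cap[x_j+r,a])$ as long as $x_j+r\le a$. If $x_n$ is the last point obtained, define
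\[
N_A(r)=\sum_{j=0}^{n-1}(x_{j+1}-x_j)^{1/3}.
\]
Note that $(a/2)^{1/3}\le N_A(r)\le ar^{-2/3}$.

\begin{lem}\label{lem:scallop}
For these configurations, the pair of Lemma \ref{lem:mult} consists of the Cheeger constant $\lambda$ and $\kappa=\lambda+\per(S_i)/|S_i|$. Each $S_i$ is a positive optimal set, and $E_0$ is a negative one. For all small $r$:
\begin{enumerate}
\item[(i)] every $v\in H_\star$ with $v=1$ on $S_i$ satisfies $J_{r^4}(v)\ge c\,r^{8/3}N_{A_i}(r)$;
\item[(ii)] there are $v_\pm\in H_\star$ with $J_{r^4}(v_\pm)\le Cr^{8/3}N_{A_i}(r)$, such that $v_+\to1_{S_i}$ and $v_-\to-1_{E_0}$ in $L^1$ as $r\to0$.
\end{enumerate}
\end{lem}
\begin{proof}
\textbf{Step 1. The optimal sets.}
Define $J$ with the stated pair. Then $J(1_{S_i})=J(-1_{E_0})=0$. For $v\in H_\star$ we have $J(v)=J(v^+)+J(-v^-)$, and \eqref{eq:cheeger} gives
\begin{equation}\label{eq:neg}
J(-v^-)\ge\kappa\int_{\Omega_s}v^-.
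\end{equation}
It remains to treat $v\ge0$. Move the centre of $S_i$ to the origin, let $U$ be the value of $v$ on $S_i$, and set
\[
\phi_\pm(x)=\int_{g(x)}^\infty v(x,\pm y)\dd y\qquad(|x|\le a).
\]
These functions belong to $H^1(-a,a)$, and $\int_{g(x)}^\infty\nabla v\dd y=(Ug'+\phi_+',-U)$. Hence
\begin{equation}\label{eq:jensen}
\int_{g(x)}^\infty|\nabla v|\dd y\ge\sqrt{U^2+(Ug'+\phi_+')^2}\ge U\sqrt{1+g'^2}+\sigma(g')\phi_+',
\end{equation}
and likewise for $\phi_-$. Integration by parts gives
\[
\int_{-a}^a(\sigma(g')\phi_\pm'+\lambda\phi_\pm)\dd x\ge\int\phi_\pm\dd m-\tfrac34\big(\phi_\pm(a)+\phi_\pm(-a)\big).
\]
With $M(x)=\int v(x,y)\dd y$ we also have
\[
\phi_+(a)+\phi_-(a)=M(a)\le\int_a^{a+1/\lambda}(|M'|+\lambda M)\dd x\le\int_{\{a<x<a+1/\lambda\}}(|\nabla v|+\lambda v),
\]
and the same holds at $-a$. Adding these estimates over the strip $\Sigma_i=\{|x|<a+1/\lambda\}$, we find
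\begin{equation}\label{eq:strip}
\int_{\Sigma_i}(|\nabla v|+\lambda v)-\kappa\int_{S_i}v\ge\int\phi_+\dd m+\tfrac14\phi_+(a)\ge0.
\end{equation}
The strips of the two particles are disjoint because $\lambda>2$. So $J\ge0$ on $H_\star$, and on $\BV_\star$ by Lemma \ref{lem:smooth}. The uniqueness in Lemma \ref{lem:mult} identifies the pair.

\textbf{Step 2. Proof of (i).}
We may replace $v$ by $v^+$. Write $A=A_i$ and $\phi=\phi_+$. For $U=1$, strict convexity allows us to add $c\min(|\phi'|^2,|\phi'|)$ to the right-hand side of \eqref{eq:jensen}. Moreover, for almost every $x$,
\[
\frac23\le\int_{g(x)}^\infty v^{1/2}|\partial_yv|\dd y\le\phi(x)^{1/2}\Big(\int|\partial_yv|^2\dd y\Big)^{1/2}.
\]
The term $\phi(a)/4$ in \eqref{eq:strip} controls a possible atom of $\mathrm dp_A$ at $a$. Therefore
\[
C\,J_{r^4}(v)\ge\int_0^a\frac{r^4}{\phi}\dd x+\int_{(0,a]}\phi\dd p_A+\int_0^a\min(|\phi'|^2,|\phi'|)\dd x.
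\]
Consider an interval $(x_j,x_{j+1}]$, of length $l\ge r$. Its $\mathrm dp_A$-measure is $l$. Put $H=r^{4/3}l^{2/3}$, so that $H\le l$.
\begin{itemize}
\item If $\phi\le2H$ on the interval, the first integral contributes at least $r^4l/(2H)$.
\item If $\phi\ge H$ on the interval, the second contributes at least $lH$.
\item Otherwise $\int|\phi'|\ge H$ over the interval, and the third contributes at least $\min(H/2,H^2/(4l))$.
\end{itemize}
Each of these quantities is at least $\frac14r^{8/3}l^{1/3}$. Summing over $j$ proves (i).

\textbf{Step 3. Proof of (ii).}
We use Lemma \ref{lem:layer} with $h=r^{4/3}$. For $-1_{E_0}$ we take as $V$ the vertices of $\Omega$, and obtain $J_{r^4}(v_-)\le Cr^{8/3}$. For $1_{S_i}$ we take as $V$ the points of $\partial S_i$ with $|x|\in\{x_0,\dots,x_n,a\}$. Since $a-x_n<r$,
\[
\int_{\partial S_i}d^{-2/3}\le C\big(N_A(r)+r^{1/3}\big)\le CN_A(r).
\]
By \eqref{eq:scallop}, the reaction of $\partial S_i$ vanishes where $|x|\notin A$. The set $A$ is covered by the intervals $[x_j,x_j+r)$. On $(x_j,x_j+r)\cap(0,a)$ the variation of $\sigma(g')$ is at most $2\lambda r$. So the corresponding parts of $\partial S_i$ have $|\mu|$-measure at most $Cr$, and $d\le Cr$ on them. Thus
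\[
\int d^{2/3}\dd|\mu|\le C(n+1)r^{5/3}\le Cr^{4/3}N_A(r),
\]
and (ii) follows.
\end{proof}

\subsection{A single particle}
\begin{thm}\label{thm:all}
For every $p\in[3/2,2]$ there is a configuration with one particle such that
\[
Q_Y\asymp(Y_c-Y)^p,\qquad D_Y\asymp(Y_c-Y)^{p+1}.
\]
\end{thm}
\begin{proof}
Define $\vartheta\in[0,2/3]$ by $1/p=2/3-\vartheta/4$. We first find $A$ with $N_A(r)\asymp r^{-\vartheta}$. For $\vartheta=0$ take $A=\{0,a\}$, and for $\vartheta=2/3$ take $A=[0,a]$. Otherwise let
\[
A=\{0\}\cup\{ak^{-b}\mid k\ge1\},\qquad\text{where }0<b<2\text{ and }\vartheta=\frac{2-b}{3(b+1)}.
\]
The gaps of $A$ have decreasing lengths $l_k\asymp k^{-b-1}$, and $l_k\ge r$ exactly for $k\le k_r$, where $k_r\asymp r^{-1/(b+1)}$. The intervals $(x_j,x_{j+1}]$ to the left of these long gaps have lengths between $r$ and $2r$, so there are at most $Ck_r^{-b}/r\le Ck_r$ of them. The next interval has length comparable to $l_{k_r}$, and the remaining ones are the other long gaps. Hence
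\[
N_A(r)\asymp\sum_{k\le k_r}k^{-(b+1)/3}\asymp k_r^{(2-b)/3}\asymp r^{-\vartheta}.
\]

Take $\Omega_s=S_1$ with $A_1=A$. For $U=r^4$ we have $r^{8/3}N_A(r)\asymp U^{1/p}$. Since $U_Y\to0$, Lemma \ref{lem:scallop}(i) and \eqref{eq:upper} give $U_Y^{1/p}\le C\eps$, and the upper bounds follow. The lower bounds follow from Lemmas \ref{lem:scallop}(ii) and \ref{lem:test}, with $U$ a small multiple of $\eps^p$.
\end{proof}

\subsection{Two particles}
In the last example, two particles take turns at carrying almost all of the solid flux as the flow comes to rest.

\begin{thm}\label{thm:osc}
There are a configuration with two particles $S_1,S_2$ and yield numbers $Y_n<Y_c$ with $Y_n\to Y_c$ such that
\[
\frac{\int_{S_1}\omega_{Y_n}}{\int_{\Omega_s}\omega_{Y_n}}\longrightarrow
\begin{cases}0&\text{along odd }n,\\1&\text{along even }n.\end{cases}
\]
In particular, $\omega_Y/\int_\Omega|\nabla\omega_Y|$ has no limit in $L^1$ as $Y\nearrow Y_c$.
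\end{thm}
\begin{proof}
We construct finite sets $F_n\subset(0,a)$ inductively, starting from $b_1=a/4$. Given $b_n$ and $M_n=1+\sum_{j<n}\#F_j$, choose a positive integer $k_n$ so large that $r_n=b_n/k_n$ satisfies $k_nr_n^{1/3}\ge nM_n$. Put
\[
F_n=\{b_n+jr_n\mid0\le j\le k_n\},\qquad b_{n+1}=r_n/4.
\]
Then $r_n\to0$, and all later sets lie in $[0,r_n/2]$. Let
\[
A_1=\{0,a\}\cup\bigcup_{n\text{ odd}}F_n,\qquad A_2=\{0,a\}\cup\bigcup_{n\text{ even}}F_n,
\]
and choose the particles so that \eqref{eq:tie} holds.

Let $n$ be odd and large. At scale $r_n$, the points $x_j$ for $A_1$ include all of $F_n$. The nonzero points $x_j$ for $A_2$ belong to $\{a\}\cup\bigcup_{j<n}F_j$. Consequently
\begin{equation}\label{eq:ratio}
N_{A_1}(r_n)\ge k_nr_n^{1/3}\ge nM_n\ge nN_{A_2}(r_n).
\end{equation}
Set $\eps_n=C_2r_n^{8/3}N_{A_2}(r_n)$ and $Y_n=Y_c-\eps_n$, where $C_2$ is a large fixed constant. Then $\eps_n\le Cr_n^2\to0$. Lemma \ref{lem:scallop}(ii) for $S_2$ and Lemma \ref{lem:test} give $Q_{Y_n}\ge cr_n^4$. By \eqref{eq:balance}, the function $v_n=\omega_{Y_n}/Q_{Y_n}$ therefore satisfies
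\[
J_{r_n^4}(v_n)\le C\eps_n.
\]
Let $t_n$ be its value on $S_1$. If $t_n\le0$, then $|t_n|\le C\eps_n$ by \eqref{eq:neg}. If $t_n>0$, then Lemma \ref{lem:scallop}(i) applied to $v_n/t_n$ gives
\[
c\,r_n^{8/3}N_{A_1}(r_n)\le C\max(t_n^{-1},t_n^{-2})\,\eps_n,
\]
so $\min(t_n,t_n^2)\le C/n$ by \eqref{eq:ratio}. Thus $\int_{S_1}v_n\to0$ along odd $n$.

For even $n$ we exchange the roles of the particles and obtain $\int_{S_2}v_n\to0$, that is, $\int_{S_1}v_n\to1$. The last assertion follows because $Q_Y/\TV(\omega_Y)\to Y_c$.
\end{proof}

\begin{rem}
The particles in Theorem \ref{thm:osc} have infinitely many corners. We do not address whether the whole family of rescaled velocities converges for piecewise smooth boundaries. Also, the constant $C$ in Theorem \ref{thm:main} comes from a compactness argument and, unlike the one in \eqref{eq:old}, is not explicit.
\end{rem}

\begin{thebibliography}{99}
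\bibitem{ACMM} L.~Ambrosio, V.~Caselles, S.~Masnou and J.-M.~Morel. Connected components of sets of finite perimeter and applications to image processing. \emph{J. Eur. Math. Soc.}, 3:39--92, 2001.
\bibitem{AFP} L.~Ambrosio, N.~Fusco and D.~Pallara. \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.
\bibitem{ABM} L.~Asselle, G.~Benedetti and M.~Mazzucchelli. Minimal boundaries in Tonelli Lagrangian systems. arXiv:1705.02488.
\bibitem{BCHHM} N.~J.~Balmforth, R.~V.~Craster, D.~R.~Hewitt, S.~Hormozi and A.~Maleki. Viscoplastic boundary layers. \emph{J. Fluid Mech.}, 813:929--954, 2017.
\bibitem{CL} M.~Cicalese and G.~P.~Leonardi. A selection principle for the sharp quantitative isoperimetric inequality. \emph{Arch. Ration. Mech. Anal.}, 206:617--643, 2012.
\bibitem{DL} G.~Duvaut and J.-L.~Lions. \emph{Inequalities in Mechanics and Physics}. Springer, 1976.
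\bibitem{FIMPS} I.~A.~Frigaard, J.~A.~Iglesias, G.~Mercier, C.~P\"oschl and O.~Scherzer. Critical yield numbers of rigid particles settling in Bingham fluids and Cheeger sets. \emph{SIAM J. Appl. Math.}, 77:638--663, 2017.
\bibitem{IMS} J.~A.~Iglesias, G.~Mercier and O.~Scherzer. Critical yield numbers and limiting yield surfaces of particle arrays settling in a Bingham fluid. arXiv:1802.07560.
\bibitem{MM} P.~P.~Mosolov and V.~P.~Miasnikov. Variational methods in the theory of the fluidity of a viscous-plastic medium. \emph{J. Appl. Math. Mech.}, 29:545--577, 1965.
\bibitem{Old} J.~G.~Oldroyd. Two-dimensional plastic flow of a Bingham solid: a plastic boundary-layer theory for slow motion. \emph{Proc. Cambridge Philos. Soc.}, 43:383--395, 1947.
\bibitem{PF} A.~Putz and I.~A.~Frigaard. Creeping flow around particles in a Bingham fluid. \emph{J. Non-Newtonian Fluid Mech.}, 165:263--280, 2010.
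\bibitem{Tai} I.~A.~Taimanov. Closed extremals on two-dimensional manifolds. \emph{Russian Math. Surveys}, 47(2):163--211, 1992.
\end{thebibliography}
\end{document}
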